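\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Alt}{Alt}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\cost}{cost}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1.}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

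\title{The width and depth of projectively\\ permutation equivariant perceptrons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network that commutes with permutations of $n$ points, up to a scalar depending only on the permutation, is either linearly equivariant or picks up the sign. By a result of B\"okman, Flinth and Kahl, the second case requires dimension $n^{\Omega(n)}$ when the features are tensors. We determine its cost when the hidden representations may be chosen freely. We consider perceptrons on point clouds with entrywise activations, whose hidden layers transform by monomial matrices. For every $n\geq 10$, the least width that allows a non-zero antisymmetric output is exactly $\binom{n}{\lfloor n/2\rfloor}$. We also prove matching upper and lower bounds relating width to depth. For a fixed number $T\geq 2$ of hidden layers, the least width is $((1+o(1))\log^{(T-1)}n/\log^{(T)}n)^n$, where $\log^{(t)}$ is the $t$-fold logarithm. For a fixed $c>2$, the least depth is $\log^* n+O(1)$ at width $c^n$ and $\Theta(\sqrt{n\log n})$ at width $n^c2^n$. If equivariant polynomial layers of a fixed degree $D\geq2$ are also allowed, the least width becomes $\binom{n}{\lfloor n/(D+1)\rfloor}$ up to a polynomial factor.
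\end{abstract}

Equivariant networks are usually assembled layer by layer. One picks a representation for every hidden space and uses only maps that respect these representations. \citet{bfk} asked what is gained if the symmetry only has to hold up to a scalar. They showed that for linear layers the scalar is a character $\varepsilon$ of the group, or of a covering group, and they proposed an architecture whose features satisfy
\begin{align}\label{eq:proj}
 \Phi(\pi x)=\varepsilon(\pi)\,\pi\Phi(x).
\end{align}
In this paper, \emph{projectively equivariant} always refers to \eqref{eq:proj}, with a scalar that does not depend on $x$.

The permutation group $S_n$ has the two characters $1$ and $\sgn$. The second one describes, for instance, wave functions of fermions. \citet{bfk} proved that there is no non-zero $\sgn$-equivariant linear layer between tensors of orders $k$ and $l$ unless $k+l\geq n-1$, and that this bound is tight. With tensor features, their architecture thus differs from a linearly equivariant one only if some layer has dimension at least $n^{(n-1)/2}$.

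Tensors are only one family of representations, however. How much of this obstruction remains if the hidden layers are chosen as well as possible? We answer this question for \emph{monomial nets}, in which activations act entrywise and permutations act on each hidden layer by permuting and rescaling its neurons. Table~\ref{tab:results} summarizes the answer.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Constraint & Optimum & Statement\\
\midrule
depth $2$ & width $\big((1+o(1))\log n/\log\log n\big)^n$ & Theorem~\ref{th:tradeoff}(i)\\
fixed depth $T\geq2$ & width $\big((1+o(1))\log^{(T-1)}n/\log^{(T)}n\big)^n$ & Theorem~\ref{th:tradeoff}(i)\\
width $c^n$, $c>2$ fixed & depth $\log^*n+O(1)$ & Theorem~\ref{th:tradeoff}(ii)\\
width $n^c2^n$, $c\geq2$ fixed & depth $\Theta(\sqrt{n\log n})$ & Theorem~\ref{th:tradeoff}(iii)\\
any depth, $n\geq10$ & width exactly $\binom{n}{\lfloor n/2\rfloor}$ & Theorem~\ref{th:exact}\\
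\bottomrule
\end{tabular}
\caption{The cost of a non-zero antisymmetric output for monomial nets on clouds of $n$ points.}
\label{tab:results}
\end{table}

The lower bounds allow arbitrary activation functions, unbounded weights, skip connections and any number of channels. Below them, a net cannot even correlate with an antisymmetric target. The constructions use $\tanh$ or other standard activations, and with enough channels of the stated size they approximate every continuous antisymmetric function on compact sets. So the dimension $n^{(n-1)/2}$ can be lowered to less than $2^n$, but an exponential obstruction remains. In Section~\ref{sec:poly} we show that it also survives tensor product non-linearities of bounded degree. The paper is purely theoretical.

Table~\ref{tab:glossary} lists our notation, and Appendix~\ref{app:tools} states the results that we quote.

\section{Projective permutation equivariance}\label{sec:theory}

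\begin{table}[t]
\footnotesize\centering
\begin{tabular}{ll|ll}
\toprule
$[n]$ & $\{1,\dots,n\}$ & $\F$ & $\R$ or $\C$\\
$S_C$, $A_C$ & Permutations, even permutations of $C\subseteq[n]$ & $\Alt_C$ & $\sum_{\pi\in S_C}\sgn(\pi)\pi$\\
$K_z$ & Stabilizer of $z$ up to scalars & $\hgt f$ & Height of $f$\\
$\ell_t$ & $t$-fold natural logarithm of $n$, with $\ell_0=n$ & $\log^*n$ & Least $t$ with $\ell_t\leq1$\\
$\Lambda^b$ & Alternating tensors in $(\R^n)^{\otimes b}$ & $\delta$ & Coboundary map\\
\bottomrule
\end{tabular}
\caption{Notation.}
\label{tab:glossary}
\end{table}

An input $x$ is a $d$-tuple of tensors in $(\R^n)^{\otimes k}$, on which $S_n$ acts by permuting indices. For $k=1$ we view $x=(x_1,\dots,x_n)\in(\R^d)^n$ as a \emph{point cloud}. The group acts on functions of the input by $(\pi f)(x)=f(\pi^{-1}x)$, and $f$ is \emph{antisymmetric} if $\pi f=\sgn(\pi)f$ for all $\pi$. A matrix is \emph{monomial} if it has exactly one non-zero entry in each row and each column.

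\begin{definition}\label{def:net}
A \emph{monomial net} of depth $T$ is a function $\Phi=L_{T+1}(v_0,\dots,v_T)$, where
\[
 v_0=x,\qquad z_t=L_t(v_0,\dots,v_{t-1})\in\F^{N_t},\qquad v_t=\sigma_t(z_t),\qquad t=1,\dots,T.
\]
The $L_t$ are affine, and $\sigma_t$ applies an arbitrary function $\F\to\F$ to each entry. We require that for all $t\leq T$ and $\pi\in S_n$ there is a monomial matrix $M_t(\pi)$ with
\begin{align}\label{eq:monomial}
 z_t(\pi x)=M_t(\pi)z_t(x)\quad\text{for all }x.
\end{align}
The \emph{width} is $\max_tN_t$. The net is \emph{antisymmetric} if $\Phi$ is a scalar antisymmetric function that is not identically zero.
\end{definition}

Monomial matrices are forced by the activation: a continuous, non-affine, real entrywise activation commutes with no other invertible matrices \citep{wood,pacini}. The definition is otherwise generous, which is what we want for lower bounds. Our constructions will be \emph{strict}. By this we mean that they are real, have no skip connections, and that the $M_t$ are linear representations by signed permutation matrices for which every layer and activation is equivariant.

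\begin{example}
In the architecture of \citet[Section 2]{bfk}, a hidden layer carries the representation $\bigoplus_\varepsilon\varepsilon\otimes\widehat\rho$. If $\widehat\rho$ is monomial and $\tanh$ or \texttt{modReLU} is applied entrywise, the result is a monomial net. Definition~\ref{def:net} also allows $M_t$ to be a projective representation that does not come from a linear one.
\end{example}

\begin{example}\label{ex:simplicial}
The space $\Lambda^b$ has coordinates $v_{i_1\dots i_b}$ with $i_1<\dots<i_b$. Its dimension is $\binom nb$, and $S_n$ acts on it by signed permutations. Hence $\tanh$ is equivariant on it. So is the coboundary map
\[
 \delta:\Lambda^b\to\Lambda^{b+1},\qquad(\delta v)_{i_0\dots i_b}=\sum_{j=0}^b(-1)^jv_{i_0\dots\widehat{i_j}\dots i_b},
\]
which satisfies $\delta\delta=0$. The space $\Lambda^n$ is the sign representation. Layers of this kind are familiar from simplicial networks \citep{bodnar}.
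\end{example}

For an entry $z$ of some $z_t$, viewed as a function of $x$, let
\[
 K_z=\{\pi\in S_n\mid\pi z=\lambda z\text{ for some }\lambda\in\F\setminus\{0\}\}.
\]
The \emph{channel size} of the net is the largest index $[S_n:K_z]$. By \eqref{eq:monomial}, each $\pi z$ is a non-zero multiple of an entry of $z_t$, so the channel size is at most the width. For the same reason, if the layers are direct sums of monomial representations (\emph{channels}), it is at most the dimension of the largest channel.

\subsection{The height of a feature}

We measure the progress of a net by the number of indices in which its features can be antisymmetric.

\begin{definition}
The \emph{height} $\hgt f$ of a function $f\neq0$ is the largest size of a set $C\subseteq[n]$ with $\Alt_Cf\neq0$. We put $\hgt 0=0$.
\end{definition}

A non-zero antisymmetric function has height $n$. A function of smaller height is annihilated by $\Alt_{[n]}$. If it is square integrable for a permutation invariant measure, it is therefore orthogonal to all antisymmetric functions.

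\begin{lemma}\label{lem:height}
(i) The functions of height at most $h$ form a vector space.

(ii) If $[n]$ is partitioned into $q$ parts and $f$ is invariant under all permutations within the parts, then $\hgt f\leq q$.

(iii) If $A_C\leq K_z$ and $|C|>\max(4,\hgt z)$, then $z$ is $S_C$-invariant. Hence so is $\sigma(z)$, for every function $\sigma$.
\end{lemma}
\begin{proof}
Part (i) holds because the $\Alt_C$ are linear. For (ii), a set $C$ with $|C|>q$ contains two indices from the same part. Their transposition $\tau$ fixes $f$, so $\Alt_Cf=\Alt_C\tau f=-\Alt_Cf$. For (iii), we may assume $z\neq0$. Then $K_z$ acts on $z$ through a character. Since $A_C$ is perfect, it fixes $z$. For any transposition $\tau\in S_C$ we obtain $0=\Alt_Cz=|A_C|(z-\tau z)$.
\end{proof}

Affine maps thus never increase the height. An activation can, but (iii) limits the increase when $K_z$ is large.

\subsection{The exact width}

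Call a family of nets on $(\R^d)^n$ \emph{universal} if it approximates every continuous real antisymmetric function uniformly on compact sets.

\begin{theorem}\label{th:exact}
Let $n\geq10$ and $m=\lfloor n/2\rfloor$.

(i) Consider a monomial net of any depth, with inputs of order $k<n/2$ and channel size less than $\binom nm$. Then every entry of its output has height at most $n-m$. In particular, the net is not antisymmetric.

(ii) On point clouds there is a strict antisymmetric $\tanh$ net of width $\binom nm$ and depth $n-1$.

(iii) The strict $\tanh$ nets of channel size at most $\binom nm$ and depth $n$ are universal.
\end{theorem}

\begin{proof}[Proof of (i)]
Let $\calB$ be the span of all functions that are invariant either under some $S_B$ with $|B|>n/2$, or under some $S_B\times S_{[n]\setminus B}$ with $|B|=n/2$. Every $f\in\calB$ satisfies
\begin{align}\label{eq:B}
 \hgt f\leq n-m\qquad\text{and}\qquad\Alt_C\Alt_{[n]\setminus C}f=0\quad\text{for all }C\subseteq[n].
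\end{align}
The first statement follows from Lemma~\ref{lem:height}(i) and (ii). The second holds because $B$ has two elements in $C$ or two in its complement, and the two operators commute.

The constants and the entries of the input lie in $\calB$. By induction over the layers, it suffices to show that $\sigma(z)\in\calB$ whenever $0\neq z\in\calB$ and $[S_n:K_z]<\binom nm$. The classification of subgroups of small index (Theorem~\ref{th:dm}) leaves two cases.

In the first case, $A_C\leq K_z$ for a set with $|C|>n-m$. By \eqref{eq:B} and Lemma~\ref{lem:height}(iii), $\sigma(z)$ is $S_C$-invariant, so it lies in $\calB$.

In the second case, $n=2m$ and $K_z$ is the full stabilizer of a partition into halves $C$ and $[n]\setminus C$. All transpositions in $K_z$ are conjugate in $K_z$, so they multiply $z$ by the same sign. If this sign were $-1$, we would have $\Alt_C\Alt_{[n]\setminus C}z=(m!)^2z\neq0$, contradicting \eqref{eq:B}. Hence $z$ and $\sigma(z)$ are invariant under $S_C\times S_{[n]\setminus C}$, and again $\sigma(z)\in\calB$.
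\end{proof}

The net in (ii) has no parameters. Let $u_1\in\Lambda^1$ hold the first coordinates of the points, and put
\begin{align}\label{eq:simplicial}
 u_b=\tanh(\delta u_{b-1})\in\Lambda^b,\qquad b=2,\dots,n.
\end{align}
Since $\delta\delta=0$, it is not obvious that $u_n\neq0$. We prove this by following the lowest order Taylor term through the layers. Part (iii) uses the same layers with several channels. Both proofs are in Appendix~\ref{app:exact}.

Part (i) gives a version of the collapse theorem of \citet{bfk} that holds for all monomial hidden layers.

\begin{corollary}
Let $\Phi$ be a net as in Theorem~\ref{th:exact}(i) whose output is a tuple of tensors of order $l<\lfloor n/2\rfloor$. If $\Phi$ satisfies \eqref{eq:proj}, then it is linearly equivariant.
\end{corollary}
\begin{proof}
We may assume $\Phi\neq0$. Then $\varepsilon$ is a character, so it is $1$ or $\sgn$. In the latter case, an entry $\Phi_I$ is antisymmetric in the indices outside the multi-index $I$. There are at least $n-l>n-m$ of these, so $\Phi_I=0$ for all $I$, a contradiction.
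\end{proof}

\section{An optimal trade-off between width and depth}\label{sec:tradeoff}

The net \eqref{eq:simplicial} is very deep. Our main result says how much width it costs to make it shallower.

\begin{theorem}\label{th:tradeoff}
Fix $d\geq1$ and consider antisymmetric monomial nets on $(\R^d)^n$, as $n\to\infty$.

(i) For fixed $T\geq2$, the least width at depth $T$ is $\big((1+o(1))\,\ell_{T-1}/\ell_T\big)^n$.

(ii) For fixed $c>2$, the least depth at width at most $c^n$ is $\log^*n+O_c(1)$.

(iii) For fixed $c\geq2$, the least depth at width at most $n^c2^n$ is $\Theta_c(\sqrt{n\log n})$.

\noindent The lower bounds hold even if only the channel size is restricted. The upper bounds are attained by strict nets with any prescribed continuous non-polynomial activation. If only their channel size is restricted, these nets are universal.
\end{theorem}

We describe the two halves of the argument here. The estimates that combine them are in Appendix~\ref{app:tradeoff}.

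\myparagraph{The architecture} An \emph{oriented $b$-set} $I$ is a $b$-tuple of distinct indices, up to even reorderings. An antisymmetric function $g$ of $b$ points has a well-defined value $g(x_I)$ on each such $I$. We say that $g$ is \emph{available} in a layer if the vector $(g(x_I))_I$ is an equivariant linear function of that layer. The linear functions of one point are available in the input.

Let $g_1,\dots,g_r$ be available functions of $b_1,\dots,b_r$ points, where $b=b_1+\dots+b_r\leq n$. In the next layer we form a channel with one neuron
\[
 \sigma\big(\beta+g_1(x_{I_1})+\dots+g_r(x_{I_r})\big)
\]
for each tuple $(I_1,\dots,I_r)$ of disjoint oriented sets of these sizes. The group permutes the neurons without signs, so any activation $\sigma$ and bias $\beta$ may be used. The dimension of the channel is at most
\[
 \cost(b_1,\dots,b_r)=\frac{2^r\,n!}{b_1!\cdots b_r!\,(n-b)!}.
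\]
By taking a signed sum over all orderings of an oriented $b$-set, we see that the function
\begin{align}\label{eq:merge}
 g=\Alt_{[b]}\,\sigma\big(\beta+g_1(y_1,\dots,y_{b_1})+\dots+g_r(y_{b-b_r+1},\dots,y_b)\big)
\end{align}
and its multiples are available in the new layer. This is a non-linear version of the Laplace expansion of a determinant.

Fix a budget $w$. We say that $1$ is \emph{reachable at level $0$}. A number $b\leq n$ is \emph{reachable at level $t+1$} if it is a sum of numbers $b_1,\dots,b_r$ that are reachable at level $t$ and satisfy $\cost(b_1,\dots,b_r)\leq w$.

\begin{proposition}\label{prop:tree}
Let $\sigma:\R\to\R$ be continuous and not a polynomial, and let $n$ be reachable at level $T\geq1$. Then there is a strict antisymmetric net with activation $\sigma$, depth $T$ and width at most $nw$. Moreover, the strict nets with activation $\sigma$, depth $T$ and channel size at most $w$ are universal.
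\end{proposition}

The proof is in Appendix~\ref{app:tree}. Merging sets of size $n/s$ costs a factor of order $s$ for each index involved. For large $s$, one layer therefore takes us from size $n/s$ to size about $\log w/\log s$. This is where the iterated logarithms come from.

\myparagraph{The lower bound} No choice of representation or activation makes the height grow faster than this.

\begin{proposition}\label{prop:growth}
Let $n$ be large and $w\geq2^n$. Let $z$ be a function with $[S_n:K_z]\leq w$, and let $\sigma$ be any function.

(i) If $\hgt z\leq n/s$ with $2\leq s\leq\sqrt n/3$, then $\hgt\sigma(z)\leq(1+o(1))\log w/\log s$. The $o(1)$ term depends only on $n$.

(ii) If in addition $w<s^nn^{-3s}$, then $\hgt\sigma(z)<n$.

(iii) Let $w=n^c2^n$ with $c\geq0$ fixed, and put $\Delta=\sqrt{n\log n}$. If $\hgt z\leq h$ for an integer $h\in[n/2-2\Delta,\,n/2-\Delta]$, then $\hgt\sigma(z)\leq h+\lceil c\rceil+10$.
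\end{proposition}

These indices are too large for Theorem~\ref{th:dm} to apply to $K_z$. Instead, we look at the orbits of the subgroup generated by the $3$-cycles in $K_z$. By Lemma~\ref{lem:height}(iii), $\sigma(z)$ is symmetric on each large orbit. A counting argument shows that each index in a small orbit contributes a factor of almost $s$ to $[S_n:K_z]$. The details are in Appendices~\ref{app:growth} and~\ref{app:groups}.

\subsection{Relation to earlier work}

Besides \citet{bfk}, the closest work is that of \citet{maron}. They showed that $A_n$-invariant tensor networks need tensors of order at least $(n-2)/2$ to approximate the Vandermonde polynomial. Both results concern tensor layers only, and the transposition argument in Lemma~\ref{lem:height}(ii) comes from them. For general hidden representations, one hidden layer with regular channels, of size $n!$, is universal \citep{ravanbakhsh}.

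Bounding the orbit of a gate and then applying a theorem on subgroups of small index is the standard method for symmetric circuits \citep{anderson}. We borrow it in Theorem~\ref{th:exact}(i). With this method, \citet{dawar} proved a $2^{\Omega(n)}$ lower bound for $A_n\times A_n$-symmetric circuits computing the determinant. More recently, \citet{hierarchy} proved depth hierarchies for symmetric algebraic circuits, and \citet{pago} found optimal bounds for symmetric modular circuits computing AND. Our counting argument extends Bochert's classical bound for groups without $3$-cycles, and Section~\ref{sec:poly} uses that small representations of $S_n$ have a long row or column \citep{rasala}. To our knowledge, the exact width in Theorem~\ref{th:exact} and the trade-offs in Theorems~\ref{th:tradeoff} and~\ref{th:poly} are new.

\section{Generalizing to tensor product non-linearities}\label{sec:poly}

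Many equivariant networks, including the Spinor Field Networks of \citet{bfk}, use tensor products and gates. These work for representations that are not monomial. Do they remove the obstruction?

A \emph{net of degree $D$} is a real net as in Definition~\ref{def:net} that may also contain hidden layers $v_t=P_t(v_0,\dots,v_{t-1})$. Here $P_t$ is a polynomial map of degree at most $D$, and $v_t(\pi x)=R_t(\pi)v_t(x)$ for \emph{arbitrary} matrices $R_t(\pi)$. The width is again the largest dimension of a hidden layer. Already $D=2$ covers Clebsch--Gordan products. It also covers gates and norm non-linearities, since they are compositions of quadratic and entrywise layers.

\begin{theorem}\label{th:poly}
Fix $D\geq2$, let $n$ be large and put $a=\lfloor n/(D+1)\rfloor$. The least width of an antisymmetric net of degree $D$ on point clouds is at least $(en)^{-D}\binom na$ and at most $O_D\big(\binom na\big)$.
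\end{theorem}

For $D=2$, the base of the exponential thus drops from $2$ to $3/2^{2/3}\approx1.89$. The saving comes from wedging $D$ features in $\Lambda^a$ at once, which jumps over the large exterior powers in the middle. The proof is in Appendix~\ref{app:poly}.

\begin{remark}
Some restriction on the non-linearity is necessary. The product of all entries of $\delta u_1\in\Lambda^2$ is the Vandermonde polynomial, and fermionic networks use determinant layers \citep{pfau}. Both operations have a degree that grows with $n$.
\end{remark}

\section{Conclusion}

For monomial nets on clouds of $n\geq10$ points, a non-zero antisymmetric output becomes possible exactly at channel size $\binom n{\lfloor n/2\rfloor}$, and at that size the nets are already universal. We also found the optimal width at every fixed depth $T\geq2$, up to a factor $e^{o(n)}$, and the order of the optimal depth in two regimes near the threshold. At width exactly $\binom n{\lfloor n/2\rfloor}$ our results place the least depth between $\Omega(\sqrt{n\log n})$ and $n-1$, and we leave its order open.

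\begin{thebibliography}{99}
\bibitem[Anderson and Dawar(2017)]{anderson} M.~Anderson and A.~Dawar. On symmetric circuits and fixed-point logics. \emph{Theory of Computing Systems} 60, 2017.
\bibitem[Bodnar et~al.(2021)]{bodnar} C.~Bodnar, F.~Frasca, Y.~G.~Wang, N.~Otter, G.~Mont\'ufar, P.~Li\`o and M.~Bronstein. Weisfeiler and Lehman go topological: message passing simplicial networks. \emph{ICML}, 2021.
\bibitem[B\"okman et~al.(2023)]{bfk} G.~B\"okman, A.~Flinth and F.~Kahl. In search of projectively equivariant networks. \emph{TMLR}, 2023. arXiv:2209.14719.
\bibitem[Dawar and Wilsenach(2021)]{dawar} A.~Dawar and G.~Wilsenach. Lower bounds for symmetric circuits for the determinant. arXiv:2107.10986, 2021.
\bibitem[Dawar et~al.(2026)]{hierarchy} A.~Dawar, P.~Dwivedi, B.~Pago and T.~Seppelt. Depth hierarchies for symmetric algebraic circuits. arXiv:2611.23541, 2026.
\bibitem[Dixon and Mortimer(1996)]{dm} J.~D.~Dixon and B.~Mortimer. \emph{Permutation Groups}. Springer, 1996.
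\bibitem[Leshno et~al.(1993)]{leshno} M.~Leshno, V.~Ya.~Lin, A.~Pinkus and S.~Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks} 6, 1993.
\bibitem[Maron et~al.(2019)]{maron} H.~Maron, E.~Fetaya, N.~Segol and Y.~Lipman. On the universality of invariant networks. \emph{ICML}, 2019. arXiv:1901.09342.
\bibitem[Pacini et~al.(2024)]{pacini} M.~Pacini, X.~Dong, B.~Lepri and G.~Santin. A characterization theorem for equivariant networks with point-wise activations. arXiv:2401.09235, 2024.
\bibitem[Pago(2026)]{pago} B.~Pago. Optimal lower bounds for symmetric modular circuits. arXiv:2604.04760, 2026.
\bibitem[Pfau et~al.(2020)]{pfau} D.~Pfau, J.~S.~Spencer, A.~G.~D.~G.~Matthews and W.~M.~C.~Foulkes. Ab initio solution of the many-electron Schr\"odinger equation with deep neural networks. \emph{Physical Review Research} 2, 2020.
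\bibitem[Rasala(1977)]{rasala} R.~Rasala. On the minimal degrees of characters of $S_n$. \emph{Journal of Algebra} 45, 1977.
\bibitem[Ravanbakhsh(2020)]{ravanbakhsh} S.~Ravanbakhsh. Universal equivariant multilayer perceptrons. \emph{ICML}, 2020.
\bibitem[Sagan(2001)]{sagan} B.~E.~Sagan. \emph{The Symmetric Group}. Second edition, Springer, 2001.
\bibitem[Wood and Shawe-Taylor(1996)]{wood} J.~Wood and J.~Shawe-Taylor. Representation theory and invariant neural networks. \emph{Discrete Applied Mathematics} 69, 1996.
\end{thebibliography}

\appendix

\section{Technical definitions and quoted results}\label{app:tools}

We fix a compact cube $Q\subset\R^d$. We write $\calA_b$ for the space of continuous real antisymmetric functions on $Q^b$, with the supremum norm. By the Stone--Weierstrass theorem, the determinants $\det[\phi_i(y_j)]$ with $\phi_i\in C(Q)$ span a dense subspace of $\calA_b$.

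\begin{theorem}[{\citealp[Theorem 5.2B]{dm}}]\label{th:dm}
Let $n\geq10$ and $1\leq r\leq n/2$, and let $K\leq S_n$ have index less than $\binom nr$. Then either $A_C\leq K$ for a set with $|C|>n-r$, or $n$ is even and $K$ is the full stabilizer of an unordered partition into two halves. In the second case the index is $\frac12\binom n{n/2}$.
\end{theorem}

\begin{theorem}[\citealp{leshno}]\label{th:leshno}
If $\sigma:\R\to\R$ is continuous and not a polynomial, then the functions $\sigma(\beta+\langle a,y\rangle)$ span a dense subspace of the continuous functions on any compact subset of $\R^r$.
\end{theorem}

We also use two facts about the irreducible representations $S^\lambda$ of $S_n$, which are all defined over $\R$ \citep{sagan}. By the branching rule, $S^\lambda$ contains a non-zero $S_{n-k}$-invariant vector if and only if $\lambda_1\geq n-k$. By the hook formula, $\dim S^\lambda$ is $n!$ divided by the product of the hook lengths of $\lambda$.

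\section{Omitted proofs}

\subsection{Theorem~\ref{th:exact}(ii) and (iii)}\label{app:exact}

For a function $g$ of $b$ points, we write $(\delta g)(y_0,\dots,y_b)=\sum_j(-1)^jg(y_0,\dots,\widehat{y_j},\dots,y_b)$. This operator preserves antisymmetry and satisfies $\delta\delta=0$.

\begin{proof}[Proof of (ii)]
The net \eqref{eq:simplicial} is strict and has the stated width and depth. We must show that its output is non-zero.

\myparagraph{Claim} If $p$ is an antisymmetric polynomial in $b\geq1$ real variables and $q=\delta p\neq0$, then $\delta(q^3)\neq0$.

Call a monomial of a polynomial \emph{full} if every variable occurs in it. No monomial of $q$ is full. If $q^3$ has a full monomial, then $\delta(q^3)\neq0$, because a monomial that omits only $y_j$ can only come from the $j$th summand of $\delta(q^3)$.

View $q$ as a polynomial in $y_0,\dots,y_{b-2}$ with coefficients in $\R[y_{b-1},y_b]$. Let $y^\alpha r(y_{b-1},y_b)$ be its lexicographically leading term, with $r=q$ if $b=1$. The leading monomial of an antisymmetric polynomial has strictly decreasing exponents, so all entries of $\alpha$ are positive. Hence no monomial of $r$ is divisible by $y_{b-1}y_b$. As $r$ is antisymmetric, $r=f(y_{b-1})-f(y_b)$ for a polynomial $f\neq0$ with $f(0)=0$. The leading term of $q^3$ is $y^{3\alpha}r^3$. The monomials of $r^3$ that contain both variables add up to $-3f(y_{b-1})f(y_b)r\neq0$. So $q^3$ has a full monomial, which proves the claim.

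\medskip
Put $p_1(y)=y$ and $p_b=(\delta p_{b-1})^3$. By the claim, each $\delta p_b$ is a non-zero homogeneous polynomial of positive degree. The entries of $u_b$ are the values of $g_b$, where $g_1(y)=y$ and $g_b=\tanh(\delta g_{b-1})$. We show by induction that the lowest order Taylor term of $\delta g_b$ at $0$ is $c_b\,\delta p_b$ with $c_b\neq0$. This is clear for $b=1$. With $q=\delta g_{b-1}$ we have $\delta q=0$, and hence
\[
 \delta g_b=\delta\big(q-\tfrac13q^3+\tfrac2{15}q^5-\cdots\big)=-\tfrac13c_{b-1}^3\,\delta p_b+\text{terms of higher order}.
\]
In particular $\delta g_{n-1}\neq0$, and so $g_n\neq0$.
\end{proof}

\begin{proof}[Proof of (iii)]
Let $\calN_1$ be the span of the functions $\tanh(\beta+\langle a,y\rangle)$ on $Q$. Let $\calN_b$ be the span of the functions $\tanh(\delta g)$ with $g\in\calN_{b-1}$. Every element of $\calN_n$ is the output of a strict net whose $b$th layer consists of copies of $\Lambda^b$. We show by induction that $\calN_b$ is dense in $\calA_b$. For $b=1$ this is Theorem~\ref{th:leshno}.

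Let $b\geq2$ and $E=\delta\calA_{b-1}$. By induction, the closure of $\calN_b$ contains $\tanh(sq)$ for all $q\in E$ and $s\in\R$. All odd Taylor coefficients of $\tanh$ are non-zero. Differentiating at $s=0$ therefore shows that the closure contains all odd powers of $q$. By polarization, it contains all odd polynomials in elements of $E$.

Suppose that $y,y'\in Q^b$ satisfy $q(y)=q(y')$ for all $q\in E$. Continuous functions take arbitrary values on a finite set, so this says that $y$ and $y'$ have the same boundary as oriented simplices with vertices in $Q$. A simplex with a repeated vertex has boundary zero. A simplex with $b\geq2$ distinct vertices has a non-zero boundary, which determines its vertices and its orientation. Hence either both tuples have a repeated entry, or they differ by an even permutation. In both cases $f(y)=f(y')$ for all $f\in\calA_b$.

By the Stone--Weierstrass theorem, every $f\in\calA_b$ is thus a uniform limit of polynomials $P(q_1,\dots,q_r)$ with $q_i\in E$. A transposition changes the sign of $f$ and of every $q_i$, so the odd part of $P$ approximates $f$ at least as well as $P$ does.
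\end{proof}

\subsection{Proposition~\ref{prop:tree}}\label{app:tree}

\begin{proof}
The decompositions that show that $n$ is reachable form a tree with at most $n$ nodes on each level. Using one channel for each node on the levels $1,\dots,T$ gives strict nets of depth $T$, channel size at most $w$ and width at most $nw$. Consider a node of size $b$ on level $t\geq1$. We claim that, as the weights vary, its functions \eqref{eq:merge} span a dense subspace of $\calA_b$.

For $t=1$, the argument of $\sigma$ is an arbitrary affine function on $Q^b$. The claim follows from Theorem~\ref{th:leshno}, since $\Alt_{[b]}$ maps $C(Q^b)$ continuously onto $\calA_b$.

For $t>1$, fix functions $g_1,\dots,g_r$ at the children. We may rescale each of them, so Theorem~\ref{th:leshno}, applied to the product function on $\R^r$, shows that the closed span contains $\Alt_{[b]}(g_1\otimes\dots\otimes g_r)$. This expression is multilinear and continuous. By induction, it lies in the closed span for all $g_j\in\calA_{b_j}$. Taking the $g_j$ to be determinants, we obtain every $b\times b$ determinant up to a non-zero factor. This proves the claim.

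At the root, the claim shows that one of our nets has a non-zero output. Running several of them in parallel changes neither the depth nor the bound on the channel size, which gives universality.
\end{proof}

\subsection{Proposition~\ref{prop:growth}}\label{app:growth}

We use the blocks of $K=K_z$, which are defined in Appendix~\ref{app:groups}. Given a bound $h\geq3\sqrt n$ on $\hgt z$, call a block \emph{large} if it has more than $h$ elements. By Lemma~\ref{lem:height}(iii), $\sigma(z)$ is $S_B$-invariant for every large block $B$. Let $u$ be the number of indices outside the large blocks.

\begin{proof}[Proof of (i) and (ii)]
Take $h=n/s$. There are fewer than $s$ large blocks, so $\hgt\sigma(z)\leq u+s$ by Lemma~\ref{lem:height}(ii). Lemma~\ref{lem:index} gives
\[
 \log w\geq u\Big(\log s-\frac{3s\log n}n\Big).
\]
Here $3s\log n/n\leq\log n/\sqrt n=o(1)$. Moreover $s\leq\sqrt n=o(\log w/\log s)$, because $w\geq2^n$. This proves (i). If $w<s^nn^{-3s}$, the same inequality gives $u<n$. Then there is a large block, so a transposition fixes $\sigma(z)$. This proves (ii).
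\end{proof}

\begin{proof}[Proof of (iii)]
Put $J=\lceil c\rceil+10$. If there is no large block, Lemma~\ref{lem:index} gives
\[
 w\geq(n/h)^nn^{-3n/h}\geq2^n(1-2\Delta/n)^{-n}n^{-9}\geq2^ne^{2\Delta}n^{-9},
\]
which is false for large $n$. If there are at least two large blocks, then $\hgt\sigma(z)\leq n-2h\leq4\Delta\leq h$.

Now suppose that there is exactly one large block $B$, of size $b$. Then $\hgt\sigma(z)\leq n-b+1$, so it suffices to rule out $n-b\geq h+J$. Assume this inequality. Together with $b>h$, it gives $|b-n/2|\leq2\Delta$. By Stirling's formula,
\[
 \binom nb=(1+o(1))\,2^n\sqrt{2/(\pi n)}\;e^{-2(b-n/2)^2/n}\geq2^nn^{-9}.
\]
Let $K'\leq S_{[n]\setminus B}$ be the subgroup of $K$ that fixes $B$ pointwise. Since $K$ preserves $B$, we have $|K|\leq b!\,|K'|$.

We claim that $K'$ has index at least $\binom{n-b}J$ in $S_{[n]\setminus B}$. Otherwise Theorem~\ref{th:dm} applies with $r=J$. Its second case is impossible, since the index there is exponential in $n$. Its first case gives $A_C\leq K'$ with $|C|>n-b-J\geq h$, so that $C$ lies in a second large block. This proves the claim, and we conclude that
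\[
 w\geq\binom nb\binom{n-b}J\geq2^nn^{-9}\Big(\frac n{3J}\Big)^J.
\]
For large $n$ this exceeds $n^c2^n$, a contradiction.
\end{proof}

\subsection{Theorem~\ref{th:tradeoff}}\label{app:tradeoff}

Throughout, $n$ is sufficiently large.

\begin{proof}[Proof of the lower bounds]
Consider a monomial net of channel size at most $w$. Let $H_t$ be the largest height of an entry of $v_0,\dots,v_t$. Then $H_0=2$, and the entries of $z_{t+1}$ have height at most $H_t$. If the net has depth $T$ and is antisymmetric, then $H_T=n$.

\emph{Part (i).} Fix $0<\alpha<1$ and let $w=(\alpha\ell_{T-1}/\ell_T)^n$, so that $2^n\leq w\leq e^{n\ell_T}$. We treat the first layer directly. An entry of $z_1$ has the form $z=\beta+\sum_ia_i^\top x_i$. Let $q$ be the number of distinct vectors among the $a_i$. By Lemma~\ref{lem:height}(ii), $\hgt\sigma(z)\leq q$. The orbit of $z$ has at least $n!/(n-q+1)!\geq(n/e)^{q-1}$ elements. At most $n$ of them are proportional to each other: if $\pi z=\lambda z$ and $a_i\neq0$, then $\lambda a_i$ is one of $a_1,\dots,a_n$. Hence $(n/e)^{q-1}\leq nw$. This gives the case $t=1$ of
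\begin{align}\label{eq:Ht}
 H_t\leq(1+o(1))\,n\ell_T/\ell_t,\qquad1\leq t\leq T-1.
\end{align}
If \eqref{eq:Ht} holds for some $t\leq T-2$, apply Proposition~\ref{prop:growth}(i) with $s=(1-o(1))\ell_t/\ell_T$. Since $\log s=(1-o(1))\ell_{t+1}$, we obtain \eqref{eq:Ht} for $t+1$. For the last layer we may take $s=(1-o(1))\ell_{T-1}/\ell_T$. Then $w<s^nn^{-3s}$, and Proposition~\ref{prop:growth}(ii) gives $H_T<n$.

\emph{Part (ii).} Put $\kappa=\max(1,\log c)$ and $w=e^{\kappa n}\geq c^n$. We claim that $H_t\leq8\kappa n/\ell_t$ for all $t\geq1$ with $\ell_t\geq(8\kappa)^2$. For $t=1$, this follows from Proposition~\ref{prop:growth}(i) with $s=\sqrt n/3$. To pass from $t$ to $t+1$, take $s=\ell_t/(8\kappa)\geq\sqrt{\ell_t}$. The new entries then have height at most $2\kappa n/\log s\leq4\kappa n/\ell_{t+1}$, which proves the claim. Thus $H_t<n$ as long as $\ell_t\geq(8\kappa)^2$. The depth is therefore at least $\log^*n-\log^*((8\kappa)^2)$.

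\emph{Part (iii).} Let $h_0=\lceil n/2-2\Delta\rceil$ and $J=\lceil c\rceil+10$. By Proposition~\ref{prop:growth}(iii) and induction, $H_t\leq h_0+Jt\leq n/2-\Delta$ for all $t\leq(\Delta-1)/J$. The depth therefore exceeds $(\Delta-1)/J$.
\end{proof}

\begin{proof}[Proof of the upper bounds]
We apply Proposition~\ref{prop:tree}, with the budget $w$ at most the allowed width divided by $n$. In all cases $w\geq2^{n+1}\geq\cost(b)$, so a reachable number stays reachable at all later levels.

Suppose that all numbers up to an integer $h\geq1$ are reachable at level $t$. A number $b>h$ splits into $r=\lceil b/h\rceil$ nearly equal parts, all between $h/2$ and $h$. Using $b_j!\geq(b_j/e)^{b_j}$, the cost of this splitting is at most $(4en/h)^b$. Hence
\begin{align}\label{eq:reach}
 \text{all }b\leq\min\Big(n,\frac{\log w}{\log(4en/h)}\Big)\text{ are reachable at level }t+1.
\end{align}

\emph{Part (i).} Fix $\alpha>1$ and let $w=(\alpha\ell_{T-1}/\ell_T)^n/n$, so that $\log w=(1+o(1))n\ell_T$. Start from $h=1$ and apply \eqref{eq:reach} repeatedly. For $1\leq t\leq T-1$, all numbers up to $(1-o(1))n\ell_T/\ell_t$ are then reachable at level $t$. So $n$ splits into $r=(1+o(1))\ell_{T-1}/\ell_T$ parts that are reachable at level $T-1$. The cost of this splitting is at most $2^rr^n\leq w$.

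\emph{A common first phase for (ii) and (iii).} We claim that all numbers up to $\lceil n/(6\ell_t)\rceil$ are reachable at level $t$, provided that $t=0$ or $\ell_{t-1}\geq66$. This is clear for $t=0$. In the inductive step, $h\geq n/(6\ell_{t-1})$ and $24e<66$ give $\log(4en/h)\leq2\ell_t$. By \eqref{eq:reach}, we reach all numbers up to $n/(3\ell_t)$, which proves the claim. Taking the first $t$ with $\ell_t<66$, we see that all $b\leq n/400$ are reachable at level $\log^*n$.

From there on, we use splittings $b=(b-j)+j$ with $j\leq n/400$. They have cost $4\binom nb\binom bj$.

\emph{Part (ii).} Let $w=c^n/n$ and $j=\lfloor\gamma n\rfloor$. Since $c>2$, we can choose the constant $\gamma\in(0,1/400]$ so small that $4\cdot2^n\binom nj\leq w$. Each further level then extends the reachable range by $j$, so $O_c(1)$ more levels suffice.

\emph{Part (iii).} Let $w=n2^n$. For $b>n/400$, use
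\[
 j(b)=\max\big(1,\lfloor2(b-n/2)^2/\Delta^2\rfloor\big)\leq n/400.
\]
If $j(b)=1$, the cost is at most $4n\binom n{\lfloor n/2\rfloor}\leq w$. Otherwise $n^{j(b)}\leq e^{2(b-n/2)^2/n}$. Hoeffding's bound $\binom nb\leq2^ne^{-2(b-n/2)^2/n}$ then shows that the cost is at most $4\cdot2^n\leq w$.

The number of further levels is thus at most the number of steps $b\mapsto b-j(b)$ that lead from $n$ to a number at most $n/400$. A step that starts in the range $i\Delta\leq|b-n/2|<(i+1)\Delta$ has length at least $\max(1,i^2)$. There are at most $2+2\Delta/\max(1,i^2)$ such steps. Summing over $0\leq i\leq n/\Delta$ gives $O(n/\Delta+\Delta)=O(\Delta)$.
\end{proof}

\subsection{Theorem~\ref{th:poly}}\label{app:poly}

\begin{proof}
For the upper bound, write $n=b_0+\dots+b_D$ with all $b_j\in\{a,a+1\}$. Let $\xi\in\R^n$ hold the first coordinates of the points. Quadratic layers produce the entrywise powers $\xi^0,\dots,\xi^{n-1}$. Further quadratic layers wedge these vectors, one at a time, into features $\omega_j\in\Lambda^{b_j}$, using each power once. One layer of degree $D$ forms $\omega_1\wedge\dots\wedge\omega_D\in\Lambda^{n-b_0}$ and keeps $\omega_0$. The wedge product of these two features is the Vandermonde determinant, up to sign. Every layer has dimension at most $n^2+(D+1)\binom n{a+1}=O_D\big(\binom na\big)$.

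For the lower bound, let $\calP_k$ be the span of the functions that are invariant under some $S_B$ with $|B|\geq n-k$. Its elements have height at most $k+1$, and $\calP_k\calP_l\subseteq\calP_{k+l}$. By the branching rule, an irreducible space of functions of type $\lambda$ lies in $\calP_k$ if and only if $\lambda_1\geq n-k$.

Assume that the width is less than $(en)^{-D}\binom na$. We show by induction that the entries of all layers lie in $\calP_a$. This holds for the input.

The entries of a polynomial layer lie in $\calP_{Da}$, and they span a representation whose dimension is at most the width. Each of its irreducible constituents has $\lambda_1\geq n-Da\geq n/(D+1)\geq a$. If $\lambda_1\leq n-a$, then Lemma~\ref{lem:hook} gives $\dim S^\lambda\geq(en)^{-D}\binom na$, which is too large. Hence the entries lie in $\calP_a$.

In an entrywise layer, each entry $z$ has height at most $a+1$. Apply Theorem~\ref{th:dm} to $K_z$ with $r=a$. The second case is excluded by the bound on the width, so $A_C\leq K_z$ with $|C|>n-a\geq a+1$. By Lemma~\ref{lem:height}(iii), $\sigma(z)\in\calP_a$.

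The output therefore has height at most $a+1<n$.
\end{proof}

\subsection{Group theoretic facts}\label{app:groups}

The \emph{blocks} of a group $K\leq S_n$ are the orbits of the subgroup generated by the $3$-cycles in $K$. This subgroup is normal, so $K$ permutes the blocks. Each block has either one element or at least three. If two sets $C$ and $C'$ of size at least three intersect, then $A_C$ and $A_{C'}$ generate $A_{C\cup C'}$. Hence $A_B\leq K$ for every block $B$.

The first lemma is Bochert's argument \citep[Section 3.3]{dm}.

\begin{lemma}\label{lem:bochert}
A permutation group on $u\geq1$ points that contains no $3$-cycle has order at most $u^{u/2}$.
\end{lemma}
\begin{proof}
Let $\Sigma$ be a smallest set whose pointwise stabilizer is trivial. The order is at most $u^{|\Sigma|}$, so it suffices to show $|\Sigma|\leq u/2$. If this fails, the complement of $\Sigma$ is smaller than $\Sigma$, and some $g\neq1$ is supported in $\Sigma$. Let $i$ be a point moved by $g$. By minimality, some $g'\neq1$ fixes $\Sigma\setminus\{i\}$ pointwise, and it must move $i$. The supports of $g$ and $g'$ meet exactly in $i$, so their commutator is a $3$-cycle. This is a contradiction.
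\end{proof}

\begin{lemma}\label{lem:index}
Let $n$ be large, $K\leq S_n$ and $3\sqrt n\leq h\leq n$. If exactly $u$ indices lie in blocks of size at most $h$, then
\[
 [S_n:K]\geq\Big(\frac nh\,n^{-3/h}\Big)^u.
\]
\end{lemma}
\begin{proof}
The set of these $u$ indices is preserved by $K$. Let $u_0$ of them be singleton blocks, and let the others form blocks $B_1,\dots,B_p$. An element of $K$ has at most $(n-u)!$ possible restrictions to the remaining indices. It maps $B_i$ onto a block, so it has at most $n\,|B_i|!$ possible restrictions to $B_i$. The elements for which all these restrictions are trivial form a group on $u_0$ points without $3$-cycles. By Lemma~\ref{lem:bochert},
\[
 |K|\leq(n-u)!\;n^{u_0/2}\prod_{i=1}^pn\,|B_i|!.
\]
Put $M=(h/e)n^{3/h}$, so that $M\geq\sqrt n$. We claim that $n\,b!\leq M^b$ for $3\leq b\leq h$. If $b\leq n^{1/6}$, then $n\,b!\leq n^{b/3}n^{b/6}\leq M^b$. Otherwise $b\geq3\log n$, and $b\,n^{3/b}$ is increasing in $b$ in this range. Using $b!\leq eb(b/e)^b$, we get $n\,b!\leq((b/e)n^{3/b})^b\leq M^b$.

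It follows that $|K|\leq(n-u)!\,M^u$. Since $n!/(n-u)!\geq(n!)^{u/n}\geq(n/e)^u$, the index is at least $(n/(eM))^u$.
\end{proof}

\begin{lemma}\label{lem:hook}
If $\lambda$ is a partition of $n$ with $\lambda_1\geq n/(D+1)$, then $\dim S^\lambda\geq(en)^{-D}\binom n{\lambda_1}$.
\end{lemma}
\begin{proof}
Let $\mu$ be $\lambda$ without its first row, and let $\mu'_j$ be the column lengths of $\mu$. The hook formula gives
\[
 \dim S^\lambda=\binom n{\lambda_1}\dim S^\mu\prod_{j=1}^{\lambda_1}\Big(1+\frac{\mu'_j}{\lambda_1-j+1}\Big)^{-1}
 \geq\binom n{\lambda_1}\exp\Big(-\sum_{j=1}^{\lambda_1}\frac{\mu'_j}{\lambda_1-j+1}\Big).
\]
The numbers $\mu'_j$ are non-increasing in $j$, and the numbers $1/(\lambda_1-j+1)$ are increasing. By Chebyshev's sum inequality, the last sum is at most $\frac{n-\lambda_1}{\lambda_1}(1+\log\lambda_1)\leq D(1+\log n)$.
\end{proof}

\end{document}
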